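# How many vertices does controllability under constraints require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online control of a constrained linear system can be based on a polytope whose states can all be steered to each other, inside the polytope, in a fixed number of steps. We ask how complex this polytope must be if the system is obtained by sampling a controllable plant with period $h\to0$, while the inner radius and the physical steering time stay fixed. The answer is governed by the controllability index $\nu$. The least number of vertices is bounded for $\nu=1$, grows like the iterated logarithm $\log^*(1/h)$ for $\nu=2$, and is of order $1/h$ for $\nu\ge3$. For $\nu=2$, we determine it up to an additive constant. We also find the order of the smallest lifted description in every case and bound the number of facets. As a consequence, a known sufficient condition for the existence of in-block controllable polytopes in continuous time is also necessary.

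## I. INTRODUCTION

Online convex optimization yields controllers that cope with cost functions which are revealed only during operation. Nonhoff and Müller [1] showed that such a controller can satisfy hard state and input constraints while its regret stays linear in the path length. Their result places two demands on the state constraint set. It has to be a polytope [1, Assumption 1], and any two of its points have to be joined by a feasible trajectory of a known length $\mu$ [1, Assumption 5]. The constraints that come with a plant often violate the second demand, as in the example of [1], and must then be replaced by a subset. The inequalities of this subset enter the linear program that is solved online once per prediction step. It is therefore natural to ask how simple the subset can be, and how this depends on the sampling rate.

The closest earlier work concerns in-block controllability, a continuous-time counterpart of the second demand. Helwa and Caines [2] give conditions for checking it on a given polytope. Helwa and Schoellig [3] construct such a polytope whenever the equilibria and the input directions together span the state space, and they leave the general case open. For the weaker property of controlled invariance, polytopes of prescribed complexity are computed in [4], and implicit descriptions are used in [5]. Later online schemes such as [6] handle constraints by a reference governor instead. We know of no earlier bound on how the complexity of the polytopes required in [1] grows with the sampling rate.

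This work gives matching upper and lower bounds for every controllable plant, both for the number of vertices and for the size of lifted descriptions. For facets, the bounds match if $\nu\le2$ or if the plant has three states. In the remaining cases, we prove polynomial growth, with a lower exponent that is attained in every odd dimension. We also settle the case left open in [3]: there, no polytope exists.

Several tools come from polyhedral combinatorics. We use the small lifts of regular polygons from [7], [8] and of cyclic polygons from [9]. Lemma 12 is a quantitative variant of the transcendence argument in [8]. The construction for Theorem 8 combines the folding idea of [7] with deformed products in the spirit of [10].

Section II formulates the problem and Section III constructs the polytopes. The main results follow in Section IV, two examples in Section V, and open questions in Section VI. The proofs are collected in the Appendix.

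*Notation:* $\mathbb B$ is the closed Euclidean unit ball, and $\mathbb C$ is identified with $\mathbb R^2$. The convex hull of the $N$-th roots of unity is $\mathcal R_N$. The number $\log^*s$ counts how often $\ln$ must be applied to $s$ to obtain a value of at most $1$, and $\Lambda=\log^*(1/h)$. The *extension complexity* of a polytope is the least number of facets of a polytope that can be mapped onto it affinely. Asymptotic notation refers to $h\to0$, with all other data fixed.

## II. SETTING

Our starting point is the plant
$$\dot x=Fx+Gu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$
Holding the input constant over periods of length $h$ gives
$$x^+=x+h\Psi_h(Fx+Gu),\qquad \Psi_h=\int_0^1e^{shF}\,ds. \tag{2}$$
The given constraints are $x\in\mathcal X_0$ and $u\in\mathcal U$.

**Assumption 1.** The pair $(F,G)$ is controllable, and $\mathcal X_0$ and $\mathcal U$ are compact convex neighborhoods of the origin.

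The controllability index $\nu$ is the least integer with $\operatorname{rank}(G\ \ FG\ \cdots\ F^{\nu-1}G)=n$. We write $k=n-\operatorname{rank}G$.

**Definition 2.** Let $r,\tau>0$. A polytope $\mathcal X$ is *admissible* if $r\mathbb B\subset\mathcal X\subset\mathcal X_0$ and there is a positive integer $\mu\le\tau/h$ such that any two points of $\mathcal X$ are joined by a $\mu$-step trajectory of (2) with states in $\mathcal X$ and inputs in $\mathcal U$.

These are the two demands of [1], made uniform in $h$. We denote by $\mathcal V(h)$, $\mathcal F(h)$, and $\mathcal E(h)$ the least number of vertices, the least number of facets, and the least extension complexity of an admissible polytope.

**Remark 3.** A lower bound on the size of $\mathcal X$ is needed for the question to be meaningful. In the shift-register (Brunovský) coordinates of (2), every sufficiently small cube meets the other requirements with $\mu=n$. These sets shrink to a point as $h\to0$.

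## III. CONSTRUCTIONS

We first build polytopes for model systems of the form $z^+=z+h(\hat F_hz+\hat Gw)$. A family of polytopes $\mathcal Z_h$ is called *good* for a model if, for all small $h$:

- $\mathcal Z_h$ lies between two fixed balls centered at $0$;
- every point of $\mathcal Z_h$ can be steered to $0$, and reached from $0$, inside $\mathcal Z_h$, in $O(1/h)$ steps and with inputs of size $O(1)$.

Trajectories can be padded at the origin and combined convexly. Hence, it suffices to check the second property on a set whose convex hull is $\mathcal Z_h$. If $\mathcal Z_h$ and $\mathcal Z_h'$ are good for two models, then $\mathcal Z_h\times\mathcal Z_h'$ and $\operatorname{conv}\big((\mathcal Z_h\times\{0\})\cup(\{0\}\times\mathcal Z_h')\big)$ are good for the product model.

The plant *realizes* a model if a substitution $x=T_hz$, $u=K_hz+L_hw$ turns (2) into it, where $T_h$, $T_h^{-1}$, $K_h$, and $L_h$ stay bounded as $h\to0$. A good family then yields admissible polytopes $\varepsilon T_h\mathcal Z_h$, for suitable constants $\varepsilon,r,\tau>0$.

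The first model consists of $k$ double integrators,
$$\xi^+=\xi+\tfrac h2(v+v^+),\qquad v^+=v+hw,\qquad \xi,v,w\in\mathbb R^k, \tag{3}$$
and of $n-2k$ single integrators $\zeta^+=\zeta+hw'$. The second model has one real input $w$ and reads
$$y_j^+=e^{2\pi i4^{j-1}/N}y_j+hw,\qquad y_0^+=y_0+hw. \tag{4}$$
Here, $y_j\in\mathbb C$ for $1\le j\le\lfloor n/2\rfloor$, the real state $y_0$ is present only for odd $n$, and $N=N(h)$ is any integer with $Nh\to1$.

**Lemma 4.** Under Assumption 1, the plant realizes the second model. If $\nu\le2$, it also realizes the first.

A cube is good for single integrators. For (3), let $h\le1$ and define
$$s_0=1,\qquad s_{j+1}=\max\big\{h/2,\ s_j\exp(-s_j^{-1/2})\big\} \tag{5}$$
up to the first index $J$ with $s_J=h/2$. Set $s_{J+1}=0$. Let $\phi$ be the piecewise linear interpolant of $s^2$ at these nodes, and put
$$\mathcal P=\{(\xi,v)\in\mathbb R^2: |v|\le1,\ |\xi|\le1-\phi(|v|)\},\qquad\mathcal P_+=\mathcal P\cap\{v\ge0\}.$$
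These polygons have $4J+4$ and $2J+3$ vertices, respectively.

Next, fix a simplex in $\mathbb R^k$ with vertices $e_0,\dots,e_k$ and centroid $0$, and let $e_{k+1}=e_0$. We place one copy of $\mathcal P_+$ on each edge of this cycle:
$$\iota_j(\xi,v)=\Big(\tfrac{1-\xi}2e_j+\tfrac{1+\xi}2e_{j+1},\ \tfrac v2(e_{j+1}-e_j)\Big),\qquad\mathcal Z=\operatorname{conv}\bigcup_{j=0}^k\iota_j(\mathcal P_+).$$
For $k=1$ and $e_1=-e_0=1$, we recover $\mathcal Z=\mathcal P$.

**Lemma 5.** For $k\ge1$, the family $\mathcal Z$ is good for (3). Moreover, $J\le\Lambda+O(1)$.

For the second model, we use a product of regular polygons, which is a classical invariant set of the free motion. The issue is to leave its corners with a single input.

**Lemma 6.** The family $\mathcal Y=[-1,1]\times\mathcal R_N^{\lfloor n/2\rfloor}$, with the first factor omitted for even $n$, is good for (4).

## IV. COMPLEXITY ANALYSIS

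The following theorem is our main result.

**Theorem 7.** Let Assumption 1 hold. There are $r_0,\tau_0>0$ such that, for all $0<r\le r_0$ and $\tau_0\le\tau<\infty$, admissible polytopes exist for all small $h$, and their least complexity is as follows.

| | $\mathcal V(h)$ | $\mathcal F(h)$ | $\mathcal E(h)$ |
|---|---|---|---|
| $\nu=1$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| $\nu=2$ | $2(k+1)\log^*\frac1h+O(1)$ | $\Theta(\log^*\frac1h)$ | $\Theta\big(\sqrt{\log^*\frac1h}\,\big)$ |
| $\nu\ge3$ | $\Theta(1/h)$ | $\Omega(h^{-1/\lfloor n/2\rfloor})$ and $O(1/h)$ | $\Theta(\log\frac1h)$ |

The lower bounds hold for all $r,\tau>0$. For $\nu\ge3$, they hold even without any bound on $\mu$.

The two nontrivial rates have different causes. For $\nu\ge3$, there is a planar projection on which the input has no instantaneous effect. Every state needs both a successor and a predecessor in $\mathcal X$, so away from rest the projected boundary can turn by only $O(h)$ at a vertex.

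For $\nu=2$, the difficulty lies near an extreme position. An edge between the speeds $a<b$ must leave room for braking from speed $b$. Traversing it then takes a time of order at least $b\ln(b/a)$. Thus, one edge can reduce the speed from $b$ only to about $e^{-\mathrm{const}/b}$, and iterating this map produces $\log^*$.

For $n=\nu=3$, the two facet bounds agree. In higher dimensions, additional states can lower the number of facets, and the lower bound cannot be improved in general.

**Theorem 8.** Let $n=2d+1$ with $d\ge1$. Let the plant consist of a triple integrator and $n-3$ single integrators, each with its own input. Under Assumption 1, for all sufficiently small $r$ and large $\tau$,
$$\mathcal F(h)=\Theta(h^{-1/d}).$$

Following [2], [3], the plant (1) is *in-block controllable* on an $n$-dimensional polytope if any two interior points are joined through the interior by inputs that obey a common bound. No bound on the time is imposed.

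**Corollary 9.** A controllable plant (1) is in-block controllable on some polytope if and only if $\nu\le2$.

Sufficiency is due to Helwa and Schoellig. Necessity shows that their construction problem [3, Problem 4.1] has no solution beyond the case they treat.

**Remark 10.** The growth in Theorem 7 comes from requiring steering in both directions. The proof of Lemma 4 also realizes the model $y_j^+=(1-jh)y_j+hw$, $1\le j\le n$. Its free motion contracts a cube, so steering *to* the origin alone needs only $2n$ facets.

The orders of $\mathcal V$ and $\mathcal E$ also persist if $\mathcal X$ has to cover a range of setpoints with a fixed margin, as in [1, Assumption 3]. Let $\mathcal S$ be the state projection of a polytope of equilibria that contains $0$ and lies in the interior of $\mathcal X_0\times\mathcal U$. For small fixed $\varepsilon$, the set $\mathcal S+\varepsilon\mathcal X$ is admissible with adjusted $r$ and $\tau$, because one can move through $\mathcal S$ in a bounded number of hops of length at most $\varepsilon r$. This changes both complexities by at most a constant factor.

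## V. EXAMPLES

Consider first the double integrator with $|x_1|,|x_2|,|u|\le1$. Its sampled dynamics are exactly (3). By the proof of Lemma 5, the polygon $\mathcal P$ is admissible for every $h\le1$, with $r=1/\sqrt2$ and $\tau=52$. Before truncation at $h/2$, the nodes (5) are approximately
$$1,\quad0.368,\quad0.0707,\quad1.65\cdot10^{-3},\quad3.3\cdot10^{-14}.$$
Hence, $20$ vertices suffice for all $h\in[10^{-13},1]$. Nevertheless, the optimal number is $4\log^*(1/h)+O(1)$ and is unbounded.

Now add a third integrator, with all states and the input bounded by $1$. A first-order actuator lag would lead to the same orders. In this case, $\nu=n=3$, and every admissible polytope has $\Omega(1/h)$ facets. A step moves the state by $O(h)$, so $\mu=\Omega(1/h)$ as well. Written in terms of facets, the feasibility problem in [1] therefore has $\Omega(h^{-2})$ inequalities. With the lifted form of the polytope from Lemma 6, $O(h^{-1}\log(1/h))$ inequalities suffice.

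## VI. CONCLUSION

We have determined how many vertices, and how large a lifted description, a polytope needs for a rapidly sampled plant to be controllable on it. Plants of controllability index at most two admit very simple polytopes. For all other plants, explicit descriptions grow polynomially with the sampling rate, whereas lifted ones grow logarithmically.

Two questions remain open. First, we have not found the facet exponent of every individual plant with $\nu\ge3$ and $n\ge4$, including single-input plants. Second, one may require the polytope to approximate the largest set of mutually reachable states, and ask how the accuracy enters the bounds.

## APPENDIX

Throughout, $h$ is sufficiently small unless stated otherwise.

### A. Proof of Lemma 4

By Heymann's lemma [11], there are a matrix $K_0$ and a vector $g$ such that $(F+GK_0,Gg)$ is controllable. This pair is the limit of $(\Psi_h(F+GK_0),\Psi_hGg)$. The pair $(\hat F_h,\hat G)$ of (4) converges to that of
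$$\dot y_j=2\pi i4^{j-1}y_j+w,\qquad\dot y_0=w,$$
which is controllable because its blocks are controllable and have disjoint spectra. The transformation to controller canonical form and the coefficients of that form depend continuously on a controllable single-input pair. Transforming both pairs and cancelling the difference of the coefficients by feedback proves the first claim.

Now let $\nu\le2$. Choose $C\in\mathbb R^{k\times n}$ with kernel $\operatorname{Im}G$, and set
$$v=CFx,\qquad\xi=C\Psi_h^{-1}x+\tfrac h2v. \tag{6}$$
Then (2) gives $\xi^+-\xi=\frac h2(v+v^+)$. Since $\nu\le2$, the matrix $CFG$ has rank $k$. We can therefore append $n-2k$ rows $C'$ to $CF$ so that the resulting matrix $S$ maps $\operatorname{Im}G$ bijectively onto $\mathbb R^{n-k}$.

With $\zeta=C'x$, the map $x\mapsto(\xi,v,\zeta)$ converges to the invertible map $x\mapsto(Cx,Sx)$. Finally, $S\Psi_hG$ converges to $SG$, which has full row rank. A bounded right inverse lets us assign $(w,w')=S\Psi_h(Fx+Gu)$ freely. ∎

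### B. Proof of Lemma 5

Let $h\le1$. Before truncation, $t_j=s_j^{-1/2}/2$ satisfies $t_{j+1}=t_je^{t_j}$ and $t_2>1$. Since $t_{J-1}\le1/h$, we get $J\le\Lambda+O(1)$. Also, $s_j\le e^{-j}$ for $j<J$, and hence $J\le1+\ln(2/h)$.

*Braking.* The function $\phi$ is convex and satisfies $\phi(s)\ge\max\{s^2,hs/2\}$. Thus, for $s\in[0,1]$, there is a unique $\beta=\beta(s)\in[0,s]$ with
$$\phi(s)-\phi(\beta)=\tfrac h2(s+\beta). \tag{7}$$
For $s\le h/2$, we have $\beta=0$. For $s>0$, convexity gives
$$hs\ge\phi(s)-\phi(\beta)\ge(s-\beta)\phi(s)/s\ge(s-\beta)s,$$
so $s-\beta\le h$. The law $v^+=\beta(v)$ therefore uses inputs $|w|\le1$. It keeps $\mathcal P_+$ invariant, since (7) yields
$$|\xi^+|\le|\xi|+\phi(v)-\phi(v^+)\le1-\phi(v^+).$$

On $[0,s_j]$, the slope of $\phi$ is at most $2s_j$, so (7) implies $\beta(s)\le(1-h/(4s_j))s$ there. For $j<J$, the speed thus stays in $(s_{j+1},s_j]$ for at most
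$$1+\frac{4s_j}h\ln\frac{s_j}{s_{j+1}}\le1+\frac{4\sqrt{s_j}}h$$
steps. Summing, every point of $\mathcal P_+$ comes to rest within $J+1+10.2/h\le13/h$ steps. Put $M=\lfloor13/h\rfloor$.

*Connecting rest points.* By (7), the trajectory from $(0,1)$ ends at $(1,0)$. The map $(\xi_t,v_t)\mapsto(-\xi_{-t},v_{-t})$ preserves trajectories and $\mathcal P_+$. Hence, every point of $\mathcal P_+$ is reached from rest in $M$ steps, and $(-1,0)$ is steered to $(1,0)$ in $2M$ steps.

The maps $\iota_j$ send trajectories to trajectories. Going around the cycle and waiting at rest, we can join any $(e_j,0)$ to any $(e_l,0)$ in exactly $2kM$ steps. By convexity, the same holds for any two rest points over the simplex, including the origin. Any two points of $\mathcal Z$ are thus joined in $(2k+2)M$ steps.

Finally, $\mathcal Z$ is uniformly bounded and contains the fixed points $(e_j,0)$ and $\iota_j(0,1)$. These span $\mathbb R^{2k}$ and sum to zero, so $\mathcal Z$ contains a fixed ball about $0$. ∎

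### C. Proof of Lemma 6

It suffices to treat odd $n$, as $y_0$ can be discarded otherwise. The input $w=0$ maps vertices of $\mathcal Y$ to vertices. Start at a vertex, put $\sigma=y_0\in\{-1,1\}$, and define
$$\psi_j(t)=\arg(\sigma y_j)+2\pi4^{j-1}t/N,\qquad t\in\mathbb R.$$
The set $\{\cos\psi_j\ge1/2\}$ consists of closed intervals of length $N/(3\cdot4^{j-1})$ that repeat with period $N/4^{j-1}$. Each of them contains one of the intervals for $j+1$. Hence, some $t^*\in[0,2N]$ satisfies $\cos\psi_j(t^*)\ge1/2$ for all $j$. As the slopes of the $\psi_j$ are $O(h)$, there is a constant $\lambda_0\in(0,1/6]$ with $\cos\psi_j\ge1/3$ on $[t^*,t^*+\lambda_0/h+2]$.

Apply $w=0$ until $t_0=\lceil t^*\rceil$, and then $w=-\sigma$ for $\lceil\lambda_0/h\rceil$ steps. After $l\ge1$ of these steps, with $\lambda=lh\le1/3$, the state is
$$y_0=\sigma(1-\lambda),\qquad y_j=\omega_j(1-\Delta_j),\qquad\Delta_j=h\sum_{t=t_0+1}^{t_0+l}e^{-i\psi_j(t)},$$
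where $\omega_j$ is the vertex of $\mathcal R_N$ that the free motion would have reached. We have $\operatorname{Re}\Delta_j\ge\lambda/3$ and $|\Delta_j|\le\lambda$. Thus, $p_j=1-\Delta_j/(3\lambda)$ satisfies $|p_j|^2\le8/9$, and $\omega_jp_j\in0.95\,\mathcal R_N$ for large $N$. It follows that
$$y_j=(1-3\lambda)\omega_j+3\lambda\,\omega_jp_j\in(1-0.15\lambda)\mathcal R_N.$$
The trajectory therefore stays in $\mathcal Y$ and ends in $(1-0.15\lambda_0)\mathcal Y$. By convexity and scaling, a bounded number of repetitions brings every point of $\mathcal Y$ into any prescribed ball about $0$. The same argument works backward in time, with $t^*\in[-2N,0]$ and $w=\sigma$.

Last, let $\hat A=I+h\hat F_h$. The matrix $h\sum_{l<N}\hat A^l\hat G\hat G^\top(\hat A^l)^\top$ converges to the positive definite controllability Gramian of the limit system on $[0,1]$. Least-norm inputs thus steer $z$ to $0$, and $0$ to $z$, in $N$ steps with states and inputs of size $O(\|z\|)$. For $z$ in a small fixed ball, these trajectories stay in $\mathcal Y$. ∎

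### D. Two auxiliary results

Let $\nu=2$ and let $\mathcal X$ be admissible. Enlarging $\tau$ if necessary, assume $\tau\ge1$. Let $\mathcal W\subset\mathbb R^{2k}$ be the image of $\mathcal X$ under (6). There are constants $\rho\in(0,1]$, $R$, and $\gamma\ge1$, independent of $h$ and $\mathcal X$, such that $2\rho\mathbb B\subset\mathcal W\subset R\mathbb B$ and every feasible step satisfies
$$\xi^+-\xi=\tfrac h2(v+v^+),\qquad\|v^+-v\|\le\gamma h. \tag{8}$$
Put $\ell=2\gamma\tau$. For a unit vector $c\in\mathbb R^k$, let $\mathcal W_c$ be the polygon of all points $(c^\top\xi,c^\top v)$ with $(\xi,v)\in\mathcal W$, and let $\xi^*$ be its largest first coordinate.

**Lemma 11.** Let $0<b\le\rho$ and $a=e^{-\ell/b}\ge\gamma h$. For each choice of sign, $\mathcal W_c$ has a vertex $(\xi,v)$ with $\pm v\in(a,b)$ and $\xi\ge\xi^*-4Rb/\rho$.

*Proof.* Note that $a<b$. Any two points of $\mathcal W_c$ are joined in $\mathcal W_c$ by $\mu$ steps obeying (8). Reversing both time and the sign of $v$ preserves this property, so it suffices to treat the positive sign.

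Let $\varphi(v)=\xi^*-\max\{\xi:(\xi,v)\in\mathcal W_c\}$. This function is convex and piecewise linear with values in $[0,2R]$, and its domain contains $[-2\rho,2\rho]$. Choose $v^*$ with $\varphi(v^*)=0$. Since $(\xi^*,v^*)$ has a successor and a predecessor in $\mathcal W_c$, (8) gives $|v^*|\le\gamma h/2$.

The point $(\xi^*-\varphi(b),b)$ has a successor, which satisfies $v^+\ge b-\gamma h\ge0$ and hence $\varphi(v^+)\le\varphi(b)-hb/2$. As $\varphi$ is nondecreasing to the right of $v^*$, we have $v^+<b$. By convexity, the left derivative of $\varphi$ at $b$ is at least $\sigma:=b/(2\gamma)$.

Suppose that $\varphi$ is affine on $[a,b]$. Convexity and $\varphi\ge0$ then give $\varphi(v)\ge\sigma(v-a)$ on the whole domain. Take a trajectory from the origin to $(\xi^*,v^*)$, and let $d_t=\xi^*-\xi_t\ge\varphi(v_t)$. Then $v_t\le a+d_t/\sigma$, and (8) yields
$$d_t-d_{t+1}\le h(v_{t+1}+\gamma h/2)\le h(2a+d_{t+1}/\sigma).$$
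Equivalently, $d_t+2a\sigma\le(1+h/\sigma)(d_{t+1}+2a\sigma)$. With $d_\mu=0$ and $\mu h\le\tau$, we obtain the contradiction
$$2\rho\le d_0\le2a\sigma e^{\tau/\sigma}=2\sigma\le\rho.$$

Thus, $\varphi$ has a kink at some $v\in(a,b)$, which gives a vertex of $\mathcal W_c$. Convexity on $[v^*,2\rho]$ shows $\varphi(v)\le2R(v-v^*)/(2\rho-v^*)\le4Rb/\rho$. ∎

**Lemma 12.** Let a polygon be the projection onto the first two coordinates of a polytope in $\mathbb R^D$ given by $f$ inequalities. Put
$$q=f(D+1),\quad p=q+1,\quad E=(pD)^q,\quad H=(E+1)^p(D!)^{pE(E+1)^p}.$$
The second coordinates of its vertices cannot include positive numbers $v_1,\dots,v_p$ with $v_1\le1/H$ and $v_{j+1}\le v_j^H$ for all $j<p$.

*Proof.* Suppose they do. Every vertex of the polygon is the image of a vertex of the polytope. By Cramer's rule, $v_j$ is the value of a quotient $P_j/Q_j$ of two $D\times D$ determinants in the $q$ coefficients of the inequalities, with nonzero denominator.

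Regard these coefficients as indeterminates and consider the integer polynomials
$$\Pi_e=\prod_{j=1}^pP_j^{e_j}Q_j^{E-e_j},\qquad e\in\{0,\dots,E\}^p.$$
They lie in a space of dimension at most $(pED+1)^q\le E(E+1)^q<(E+1)^p$, so they are linearly dependent. Their coefficient vectors have $1$-norm at most $(D!)^{pE}$. Taking minors of the coefficient matrix gives a relation $\sum_em_e\Pi_e=0$ with integers $m_e$, not all zero, and $\sum_e|m_e|\le H$. Evaluating and dividing by $\prod_jQ_j^E$ yields $\sum_em_ev^e=0$, where $v^e=\prod_jv_j^{e_j}$.

Among the exponents with $m_e\ne0$, choose $e$ lexicographically minimal, reading from the last entry. For any other such $e'$, let $j$ be the last index with $e_j'\ne e_j$. Then
$$v^{e'}/v^e\le v_j\prod_{l<j}v_l^{-E}\le v_1.$$
For $j=1$, the last inequality is trivial. For $j\ge2$, it follows from $\prod_{l<j}v_l\ge v_{j-1}^2$ and $H\ge2E+1$. Therefore, $1\le|m_e|\le(H-1)v_1<1$, which is impossible. ∎

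### E. Proof of Theorem 7

*Upper bounds.* By Lemma 4, it suffices to give good families. For $\nu=1$, take a cube.

For $\nu=2$, take the convex hull of $\mathcal Z\times\{0\}$ and $\{0\}\times[-1,1]^{n-2k}$. By Lemma 5, it has at most $2(k+1)\Lambda+O(1)$ vertices. The family $\mathcal P^k\times[-1,1]^{n-2k}$ has $O(\Lambda)$ facets.

To bound the extension complexity of the latter family, write $\mathcal P=\mathcal P'\cap(-\mathcal P')$, where $\mathcal P'$ has the vertices $(1-s^2,\pm s)$ for $s\in\{2,s_0,\dots,s_{J+1}\}$. The projective map $(\xi,v)\mapsto(\xi,2v)/(2-\xi)$ sends these vertices to the unit circle. It only rescales rows and columns of the slack matrix by positive factors. The extension complexity equals the nonnegative rank of that matrix [12] and is therefore unchanged. A polygon with $V$ vertices on a circle has extension complexity at most $24\sqrt V$ [9, Theorem 1.3]. Since extension complexity is subadditive under intersections and products, $\mathcal E(h)=O(\sqrt\Lambda)$.

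For $\nu\ge3$, the polytope $\mathcal Y$ has $O(1/h)$ facets. Its extension complexity is $O(\log(1/h))$, because that of $\mathcal R_N$ is $O(\log N)$ [8, Theorem 2]. For the vertex bound, fix a simplex in $\mathcal Y$ with $0$ in its interior. Lemma 6 provides, through each of its vertices, a loop from $0$ to $0$ with $O(1/h)$ steps. The convex hull of these loops is good and has $O(1/h)$ vertices.

*Lower bounds for $\nu=2$.* We first claim that there is $\eta>0$, depending only on $k$, $\rho$, and $R$, with the following property. For every convex body $Y\subset\mathbb R^k$ with $2\rho\mathbb B\subset Y\subset R\mathbb B$, there are unit vectors $c_0,\dots,c_k$ such that the caps
$$\{\xi\in Y:c_j^\top\xi\ge\max_{\xi'\in Y}c_j^\top\xi'-\eta\}$$
are pairwise disjoint.

Otherwise, take counterexamples $Y_l$ for $\eta=1/l$. By Blaschke's selection theorem, a subsequence converges to a convex body $Y$. By Straszewicz's theorem, $Y$ has $k+1$ distinct exposed points (see [13] for both theorems). Let $c_0,\dots,c_k$ expose them. For some fixed pair of these directions, the caps of $Y_l$ intersect infinitely often. A limit point of the intersections maximizes both directions over $Y$, a contradiction.

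Set $b_0=\min\{\rho,\eta\rho/(4R)\}$ and $b_{j+1}=e^{-\ell/b_j}$, and let $J'$ be the last index with $b_{J'}\ge\gamma h$. The numbers $t_j=2\ell/b_j$ satisfy $t_{j+1}=2\ell e^{t_j/2}\le e^{t_j}$ and $t_{J'+1}>1/h$. Hence,
$$J'\ge\Lambda-O(1). \tag{9}$$

Apply the claim to the $\xi$-projection of $\mathcal W$, and apply Lemma 11 to each resulting direction with $b=b_0,\dots,b_{J'-1}$. Vertices of $\mathcal W_c$ are images of vertices of $\mathcal X$. Thus, at least $2J'$ vertices of $\mathcal X$ lie over each of the $k+1$ disjoint caps, and $\mathcal V(h)\ge2(k+1)\Lambda-O(1)$.

Next, suppose that a $D$-dimensional polytope with $f$ facets maps affinely onto $\mathcal X$. Fix $c$ and choose affine coordinates in which $\mathcal W_c$ is its projection onto the first two coordinates. Use the notation of Lemma 12 and put $j_0=\log^*(H^2)=O(q)$. Since $1/b_{j+1}\ge e^{1/b_j}$ and $b_0\le1$, we have $b_{j_0}\le H^{-2}$.

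If $J'\ge j_0+2p+1$, then Lemma 11 gives vertices with second coordinates $v_j\in(b_{j_0+2j+1},b_{j_0+2j})$ for $1\le j\le p$. They satisfy $v_j\le H^{-2}$ and
$$v_{j+1}\le e^{-1/v_j}\le v_j^H,$$
where the last step uses $\ln s\le\sqrt s$. This contradicts Lemma 12. Hence, $J'=O(q)$, and (9) gives $f(D+1)=\Omega(\Lambda)$. Taking $\mathcal X$ itself, with $D=n$, proves $\mathcal F(h)=\Omega(\Lambda)$. In general, $D<f$, which proves $\mathcal E(h)=\Omega(\sqrt\Lambda)$.

*Lower bounds for $\nu\ge3$.* Choose $c\in\mathbb R^n\setminus\{0\}$ with $c^\top G=0$ and $c^\top FG=0$, and let $Px=(c^\top x,c^\top Fx)$. Then $PG=0$. Moreover, $P$ has rank two, since otherwise $c$ would be a left eigenvector of $F$ that annihilates $G$.

Every $x\in\mathcal X$ has a successor $x^+$ and a predecessor $x^-$ in $\mathcal X$. By (2), uniformly in $x$ and $\mathcal X$,
$$Px^\pm=Px\pm hPFx+O(h^2). \tag{10}$$
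Consequently, every outer unit normal $a$ of the polygon $P\mathcal X$ at $Px$ satisfies
$$a^\top PFx=O(h). \tag{11}$$
The first entry of $PFx$ equals the second entry of $Px$.

The polygon $P\mathcal X$ lies between two fixed discs about $0$. Let $\rho$ now denote the radius of the smaller one. There is a fixed arc of unit vectors around $(0,1)$ whose support points all have second entry at least $\rho/2$. At such a vertex, $\|PFx\|\ge\rho/2$, so by (11) its normals have total arc length $O(h)$. Covering the fixed arc requires $\Omega(1/h)$ vertices, and thus $\mathcal V(h)=\Omega(1/h)$.

An $n$-dimensional polytope with $f$ facets has $O(f^{\lfloor n/2\rfloor})$ vertices [14]. A polytope of any dimension with $f$ facets has at most $2^f$ vertices. These two facts give the bounds on $\mathcal F(h)$ and $\mathcal E(h)$. ∎

### F. Proof of Theorem 8

Theorem 7 gives the lower bound and the case $d=1$, so let $d\ge2$. Let $\kappa$ be the least even integer with $\kappa\ge h^{-1/d}$, and put $N=\kappa^d$. By Lemma 4, the plant realizes the three-dimensional model (4) together with $d-1$ complex integrators $z_1,\dots,z_{d-1}$. Write $z_0=y_1$. We construct a polytope $\mathcal T\subset\mathbb C^d$ with $O(\kappa)$ facets such that a translate of $[-1,1]\times\mathcal T$ is good.

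*Folding.* Let $W_0=\mathbb C$. For $j\ge1$, let $W_j$ be the closed wedge of angles in $[0,\alpha_j]$, where $\alpha_j=\pi/\kappa^j$, and let $\mathcal D_j$ be the group generated by the reflections in its sides. These groups increase with $j$. Let $\Phi_j(y)$ be the point of the orbit $\mathcal D_jy$ that lies in $W_j$. The map $\Phi_j$ preserves the modulus and is $1$-Lipschitz.

For $z\in W_{j+1}$, let $\mathcal Q_j(z)\subset W_j$ be the convex hull of $\mathcal D_{j+1}z\cap W_j$ and, if $j\ge1$, of the apex $e^{i\alpha_j/2}\operatorname{Im}z/\sin(\alpha_j/2)$. Each generating point is a fixed real-linear function of $z$. The apex has modulus at most $|z|/2$ for large $\kappa$.

The set $\mathcal Q_j(z)$ consists of those $y$ which satisfy
$$\langle e^{il\alpha_{j+1}},y\rangle\le\langle\Phi_{j+1}(e^{il\alpha_{j+1}}),z\rangle \tag{12}$$
for $0\le l<2\kappa$ if $j=0$. If $j\ge1$, it is given by (12) for $1\le l<\kappa$, together with
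$$\operatorname{Im}y\ge\operatorname{Im}z,\qquad\operatorname{Im}(e^{i\alpha_j}\bar y)\ge\operatorname{Im}z. \tag{13}$$
Indeed, the generating points satisfy all these inequalities, and they are exactly the intersections of consecutive boundary lines, ordered by their normals.

Put $z_d=1$ and
$$\mathcal T_1=\{(z_0,\dots,z_{d-1}):z_j\in\mathcal Q_j(z_{j+1})\text{ for all }0\le j<d\}.$$
By downward induction on $j$, this set is described by the $O(\kappa)$ linear inequalities (12) and (13). Since $\mathcal Q_{d-1}(1)=\mathcal R_N\cap W_{d-1}$ and $\mathcal Q_0(1)=\mathcal R_\kappa$, it contains
$$\Gamma(y)=(y,\Phi_1(y),\dots,\Phi_{d-1}(y))\ \ (y\in\mathcal R_N),\qquad\Gamma'(y)=(y,1,\dots,1)\ \ (|y|\le\tfrac34).$$
Expanding the convex combinations level by level shows that $\mathcal T_1$ is generated by the points obtained by selecting one generating point at each level. If no apex is selected, the result is $\Gamma(\omega)$ for a vertex $\omega$ of $\mathcal R_N$. Otherwise, it satisfies $|z_0|\le1/2$.

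*Adding a fixed ball.* For $1\le j<d$, let $q_j\in\mathcal T_1$ have the entries $z_l=0$ for $l<j$ and $z_l=1$ for $l\ge j$. Obtain $p_j$ from $q_j$ by setting $z_j=(1-i)/2$, and define
$$\mathcal T=\operatorname{conv}(\mathcal T_1\cup\{p_1,\dots,p_{d-1}\}).$$
This polytope is uniformly bounded. It contains the fixed disc $\Gamma'(\frac34\mathbb B)$ and the fixed points $0$, $p_j$, $q_j$, which affinely span $\{z_0=0\}$. Hence, it contains a fixed ball with a center $z^\circ\in\{z_0=0\}$.

To count facets, observe that $p_j$ violates exactly one of the original inequalities, namely the first one in (13) at level $j$. Add the points one at a time. By Fourier–Motzkin elimination, the new convex hull is described by the inequalities that the added point satisfies, together with at most one nonnegative combination for each pair of a satisfied and a violated inequality.

Label each original inequality by itself, and let a combination inherit the label of its satisfied member. Every current inequality is then a nonnegative combination of its label and of the original inequalities violated by earlier points. Therefore, all current inequalities violated by $p_j$ carry the same label. If each label occurs at most $m'$ times before a step, it occurs at most $m'(m'+1)$ times afterwards. After $d-1$ steps, $\mathcal T$ thus has $O(\kappa)$ facets.

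*Steering.* From a point $(y_0,\Gamma(y))$, follow the trajectory of Lemma 6 and lift it by $\Gamma$. The lift stays in $[-1,1]\times\mathcal T$ and ends at $0$. Its inputs are bounded, because $y$ moves by $O(h)$ per step and $\Gamma$ is uniformly Lipschitz.

Every other generating point $z$ of $\mathcal T$ has $|z_0|\le1/2$. Set $w=0$, so that $y_0$ is constant and the first complex entry is $y(t)=e^{2\pi it/N}z_0$. For $1\le t\le t_1=\lfloor N/13\rfloor$, with $\lambda=t/t_1$, follow
$$(1-\lambda)z+\lambda\,\Gamma'\big(z_0+(y(t)-z_0)/\lambda\big).$$
This point lies in $\mathcal T$, since $|y(t)-z_0|/\lambda\le\pi/13<1/4$. Its first entry is $y(t)$, and the other entries move linearly. During $N$ further steps, interpolate linearly from $\Gamma'(y(t))$ to $\Gamma(y(t))$. This uses bounded inputs and leads to the previous case.

Both maneuvers also work backward in time. Finally, $0$ and $z^\circ$ are joined in both directions by moving the integrators along a segment, and translation by $-z^\circ$ preserves the dynamics. Hence, $[-1,1]\times(\mathcal T-z^\circ)$ is good. ∎

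### G. Proof of Corollary 9

Let $\mathcal B=\operatorname{Im}G$ and $\mathcal O=\{x:Fx\in\mathcal B\}$. Then
$$(\mathcal O+\mathcal B)^\perp=\{F^\top c:c^\top G=0,\ c^\top FG=0\}.$$
By controllability, $F^\top c\ne0$ for every nonzero $c\perp\mathcal B$. Thus, $\nu\le2$ is equivalent to $\mathcal O+\mathcal B=\mathbb R^n$. Under this condition, [3, Theorem 4.4] provides a polytope on which (1) is in-block controllable.

Conversely, let $\nu\ge3$ and suppose that $\mathcal X$ is such a polytope. Take $P$ as in (10). Every interior point lies on a periodic trajectory in $\mathcal X$ that obeys the common input bound: go to another interior point and return. Along it, $\frac d{dt}Px=PFx$ is Lipschitz with a uniform constant. Hence, for every $h>0$, there are $x^\pm\in\mathcal X$ satisfying (10). By compactness, this extends to all $x\in\mathcal X$.

Letting $h\to0$ in (11) gives $PFx=0$ whenever $Px$ is a vertex of $P\mathcal X$. All vertices of this two-dimensional polygon would then have second entry zero, which is impossible. ∎

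## REFERENCES

[1] M. Nonhoff and M. A. Müller, "An online convex optimization algorithm for controlling linear systems with state and input constraints," in *Proc. American Control Conference*, 2021. arXiv:2005.11308.

[2] M. K. Helwa and P. E. Caines, "In-block controllability of affine systems on polytopes," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[3] M. K. Helwa and A. P. Schoellig, "On the construction of safe controllable regions for affine systems with applications to robotics," arXiv:1610.01243, 2016.

[4] N. Athanasopoulos, G. Bitsoris, and M. Lazar, "Construction of invariant polytopic sets with specified complexity," *Int. J. Control*, vol. 87, pp. 1681–1693, 2014.

[5] M. Fiacchini and M. Alamir, "Computing control invariant sets in high dimension is easy," arXiv:1810.10372, 2018.

[6] M. Nonhoff, M. T. Al Torshan, and M. A. Müller, "Robust control of constrained linear systems using online convex optimization and a reference governor," arXiv:2601.23160, 2026.

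[7] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, vol. 26, pp. 193–205, 2001.

[8] S. Fiorini, T. Rothvoß, and H. R. Tiwary, "Extended formulations for polygons," *Discrete Comput. Geom.*, vol. 48, 2012. arXiv:1107.0371.

[9] M. Kwan, L. Sauermann, and Y. Zhao, "Extension complexity of low-dimensional polytopes," *Trans. Amer. Math. Soc.*, vol. 375, 2022. arXiv:2006.08836.

[10] N. Amenta and G. M. Ziegler, "Deformed products and maximal shadows of polytopes," *Contemp. Math.*, vol. 223, 1999.

[11] M. Heymann, "Comments on 'On pole assignment in multi-input controllable linear systems'," *IEEE Trans. Automatic Control*, vol. 13, 1968.

[12] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. System Sci.*, vol. 43, pp. 441–466, 1991.

[13] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

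[14] P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika*, vol. 17, 1970.
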